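\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Vote}{\textsc{Vote}}

\title{Cutting Planes, Outliers and Maximum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a cutting-plane method for minimizing a convex function of $d$ variables when the oracle's answers may be replaced by arbitrary outliers. It reaches relative error $\varepsilon$ with \textbf{(i)} $O(d\log(d/\varepsilon)+dk)$ queries if an adaptive adversary falsifies $k$ answers, \textbf{(ii)} $O(d\log(d/(\varepsilon\delta)))$ queries and failure probability $\delta$ if each answer is falsified with a fixed probability $p<1/2$, and \textbf{(iii)} the sum of these bounds if both occur. For $\varepsilon<1/d$ the bounds are optimal up to constant factors. So at constant confidence, random outliers cost only a constant factor in every dimension, as they do in binary search. The upper bounds extend to learning halfspaces from counterexamples, nonexpansive fixed points and monotone variational inequalities.

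The method maintains a convex body of aggregated cuts and reads its next query off a maximum-entropy distribution on that body. A cut that passes an audit enlarges the body and a cut that fails erodes it, so that false cuts do no harm to the solution in expectation.
\end{abstract}

\section{Introduction}

Cutting-plane methods are the multivariate form of binary search. The center of gravity method \citep{levin,newman} minimizes a convex function on a convex body in $\R^d$ to relative error $\varepsilon$ with $O(d\log(1/\varepsilon))$ queries, which is optimal \citep{ny}. Such methods also underlie the exact learning of halfspaces \citep{maass}. They are fragile, however: one false cut can remove the solution for good.

In one dimension this fragility has long been overcome. If an adversary falsifies $k$ answers, then $O(\log(1/\varepsilon)+k)$ queries suffice \citep{rivest}. If each answer is false with a fixed probability $p<1/2$, then $O(\log(1/(\varepsilon\delta)))$ queries suffice for confidence $1-\delta$ \citep{burnashev,feige}. Both bounds beat repeating each query and taking a majority. The problem of a multivariate analogue of noisy bisection is raised, for example, by \citet{waeber}.

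In $d$ dimensions the standard tools lose unbounded factors. Repetition costs $O(kd\log(1/\varepsilon))$ queries against $k\ge1$ lies, and
\[
O\Big(d\log\frac1\varepsilon\cdot\log\frac{d\log(1/\varepsilon)}{\delta}\Big)
\]
queries against random outliers. No general simulation can remove the last factor, since it is necessary for tasks such as computing parity \citep{feige}. One can instead reweight the candidate solutions, as is done on the line. The weights then cease to be log-concave, and even a cut through a centerpoint is only guaranteed to affect a $1/(d+1)$ fraction of them. This gives $O(d^2\log(1/\varepsilon)+dk)$ queries. We know of no better bounds with logarithmic dependence on $1/\varepsilon$.

We determine the query complexity in both models, using a single method, EntroCut (Alg.~\ref{alg}). Our results are the following.
\begin{itemize}
\item Against $k$ adaptive lies, EntroCut needs $O(d\log(d/\varepsilon)+dk)$ queries. It is deterministic and is not told $k$.
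\item If, in addition, each answer is replaced by an outlier with a fixed probability $p<1/2$, it needs $O(d\log(d/(\varepsilon\delta))+dk)$ queries. The outliers may be chosen with full knowledge of the objective and of the past.
\item For fixed $p\in(0,1/2)$ and $\varepsilon<1/d$ we prove a matching lower bound. The complexity is therefore
\[
\Theta\Big(d\Big(\log\frac1\varepsilon+\log\frac1\delta+k\Big)\Big).
\]
\end{itemize}
These are bounds on the number of queries. We do not claim a polynomial running time.

The analysis rests on three ideas. First, we keep a convex body of affine functions in place of a set of candidate points. A cut adds a segment to this body, so a false cut penalizes the solution by a bounded factor and never eliminates it. Second, we measure progress by the largest entropy of a mean-zero distribution on the body. This potential gains a constant when a segment is added and loses only a constant when a segment is subtracted. Third, we subtract every cut that fails an audit. The outliers that are caught then pay for those that are not, and audits of constant length suffice.

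Section~\ref{sec:setting} defines the problem and the potential. Section~\ref{sec:adv} gives the algorithm and analyzes it against lies, and Section~\ref{sec:stoch} treats random outliers. Section~\ref{sec:app} states the applications and the lower bound, and Section~\ref{sec:concl} lists open questions.

\paragraph{Related Work:}
Noisy bisection goes back to \citet{horstein}. Searching with errors has been extended from paths to graphs by \citet{eks} and \citet{dtuw}. Their methods query a weighted median, for which every answer that points elsewhere affects half of the weight. In corrupted contextual search \citep{pps} the direction of the cut is announced before the query, so a median is again available. In our problem the direction is revealed only after the query.

Gradient methods tolerate $k$ corrupted rounds out of $T$ with regret of order $\sqrt T+k$, up to logarithms \citep{vanerven,zhang}. \citet{jiang} give last-iterate bounds for clipped stochastic gradient descent under a similar budget. The resulting query bounds are polynomial in $1/\varepsilon$. \citet{de} study function values that are persistently corrupted on a set of small volume, a model with an unavoidable error floor.

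Our potential is the negative of the entropic barrier of \citet{bubeck}, evaluated at the origin while the body varies. Homogenizing the problem and aggregating cuts are familiar from rescaling methods for conic feasibility \citep{dadush}. Our final selection step uses the counter of \citet{boyer}, analyzed as a biased walk in the manner of \citet{feige}.

\section{Setting and Preliminaries}\label{sec:setting}

Let $B$ be the Euclidean unit ball of $\R^d$ and let $\X\subseteq B$ be a known closed convex set. An \emph{oracle} is a fixed measurable map $\Or(x)=(v(x),g(x))\in\R\times\R^d$ on $\X$. We call $v(x)$ the \emph{score} of $x$.

\begin{definition}[Separating oracle]\label{def:sep}
The oracle is $(v_\star,r)$-separating if there is a ball $z+rB\subseteq\X$, with $r>0$, such that every $x\in\X$ with $v(x)>v_\star$ satisfies
\[
g(x)\neq0\qquad\text{and}\qquad g(x)\cdot(y-x)\le0\quad\text{for all }y\in z+rB .
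\]
A point $x\in\X$ is \emph{good} if $v(x)\le v_\star$.
\end{definition}

The goal is to output a good point. The algorithm does not know $z$, $r$ or $v_\star$. A query at $x$ should return $\Or(x)$, but a false answer can be any element of $\R\times\R^d$. In particular, scores are no more reliable than cuts.

Convex minimization is the main example. Let $f$ be continuous and convex on a convex body $\X$, with minimizer $x^\star$ and range $V=\max_\X f-\min_\X f$. Let $v=f$ and let $g(x)$ be a fixed choice of subgradient. By John's theorem, an affine change of variables gives $\frac1dB\subseteq\X\subseteq B$. For $\varepsilon\in(0,1)$, convexity gives $f\le f(x^\star)+\varepsilon V$ on the ball $(1-\varepsilon)x^\star+\frac\varepsilon dB$. Since $g(x)\cdot(y-x)\le f(y)-f(x)$, the oracle is separating with
\begin{equation}\label{eq:convex}
v_\star=f(x^\star)+\varepsilon V,\qquad r=\varepsilon/d .
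\end{equation}

\paragraph{The Entropy of a Convex Body:}
Put $n=d+1$. Call $Q\subset\R^n$ \emph{admissible} if it is compact and convex and has the origin in its interior. For such $Q$ define
\begin{equation}\label{eq:S}
S(Q)=\min_{u\in\R^n}\ \ln\int_Qe^{q\cdot u}\,dq .
\end{equation}
The function being minimized is strictly convex and coercive, so it has a unique minimizer $u(Q)$. Let $\rho_Q$ be the distribution on $Q$ with density $e^{q\cdot u(Q)-S(Q)}$. It is log-concave, and the optimality condition for $u(Q)$ says that it has mean zero.

Write $\Ent(\varphi)=-\int\varphi\ln\varphi$. For every bounded density $\varphi$ on $Q$ with mean zero, nonnegativity of relative entropy gives
\begin{equation}\label{eq:gibbs}
\Ent(\varphi)\le-\int\varphi\ln\rho_Q=S(Q)=\Ent(\rho_Q).
\end{equation}
We also use the following form of Gr\"unbaum's inequality.

\begin{theorem}[\citealp{grunbaum,lv}]\label{thm:grunbaum}
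A log-concave probability density on $\R^n$ gives mass at least $1/e$ to every closed halfspace that contains its mean.
\end{theorem}

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\X$ for the projection onto $\X$, $s_+=\max\{s,0\}$, and $h_Q(y)=\max_{q\in Q}q\cdot y$. The segment from $0$ to $b$ is $[0,b]$. For $g\ne0$ let $\cut(x,g)=(g,-g\cdot x)\in\R^n$, so that
\[
\cut(x,g)\cdot(y,1)=g\cdot(y-x).
\]
By convention $\cut(x,0)=\cut(x,e_1)$, so a cut is never zero.

\section{Adversarial Setting}\label{sec:adv}

In this section an adversary may falsify at most $k$ answers. It knows the oracle and the algorithm, and it chooses adaptively when and how to lie.

Algorithm~\ref{alg} accesses the oracle through the subroutine $\Vote(x)$. This queries $x$ a total of $m$ times and returns the answer with a strict majority, or the first answer if there is none. A vote is \emph{wrong} if it does not return $\Or(x)$. In this section $m=1$.

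\begin{algorithm}[t]
\caption{Maximum-Entropy Cutting-Plane Method (EntroCut)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} domain $\X$, number of rounds $T$, vote size $m$
\STATE \textbf{Phase I.} Set $Q_1=[-\frac12,\frac12]^n$.
\FOR{$t=1,\dots,T$}
\STATE Write $u(Q_t)=(w_t,s_t)\in\R^d\times\R$. If $s_t\ne0$, let $x_t=w_t/s_t$.
\IF{$s_t=0$}
\STATE Set $a_t=(0,-1)$ and accept. \hfill(free round)
\ELSIF{$x_t\notin\X$}
\STATE Set $a_t=\cut(x_t,\,x_t-\Pi_\X(x_t))$ and accept. \hfill(free round)
\ELSE
\STATE \emph{Proposal:} let $(v_t,g_t)=\Vote(x_t)$, record $(x_t,v_t,g_t)$, and set $a_t=\cut(x_t,g_t)$.
\STATE \emph{Audit:} run $\Vote(x_t)$ again. Accept if it returns $(v_t,g_t)$, otherwise reject.
\ENDIF
\STATE Let $b_t$ be a positive multiple of $a_t$ with $\rho_{Q_t}(Q_t-2b_t)=3/4$.
\STATE Set $Q_{t+1}=Q_t+[0,b_t]$ on acceptance, and $Q_{t+1}=Q_t\cap(Q_t-b_t)$ on rejection.
\ENDFOR
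\STATE \textbf{Phase II.} List all recorded proposals by increasing $v_t$. Set $c=0$.
\FOR{$j=1,\dots,2T$}
\STATE If $c=0$, make the next proposal in the list the \emph{candidate} and set $c=1$. If there is no next proposal, stop and output any point of $\X$.
\STATE Vote at the candidate's point. Add $1$ to $c$ if the result matches the candidate's recorded answer, and subtract $1$ otherwise. If $c=0$, the candidate is \emph{discarded}.
\ENDFOR
\STATE \textbf{Output:} the point of the last candidate
\end{algorithmic}
\end{algorithm}

One can read $h_{Q_t}((y,1))$ as a penalty on the point $y$. An accepted cut adds the hinge $(b_t\cdot(y,1))_+$ to this penalty, and a rejected cut lowers the penalty by at least the same amount. The step $b_t$ adapts to the extent of $Q_t$ in the direction $a_t$, so the length of a reported subgradient is irrelevant. The step exists because $\lambda\mapsto\rho_{Q_t}(Q_t-2\lambda a_t)$ is continuous, equals $1$ at $\lambda=0$, and vanishes for large $\lambda$.

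\begin{theorem}\label{thm:adv}
Assume that the oracle is $(v_\star,r)$-separating and that at most $k$ answers are false. If $m=1$ and
\[
T\ge100(d+1)\Big(k+\ln\frac{ed}{r}\Big),
\]
then Algorithm~\ref{alg} outputs a good point after at most $4T$ queries.
\end{theorem}

\textbf{Remark:} The algorithm uses neither $k$ nor $r$. By Eq.~\eqref{eq:convex}, a run of $T$ rounds on a convex objective has relative error at most $d^2\exp(1+k-T/(100(d+1)))$, where $k$ is the number of lies actually told. Each lie thus costs at most a constant factor in accuracy.

\subsection{Analysis of the Adversarial Case}

We use three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first describes one step.

\begin{lemma}\label{lem:step}
Let $Q$ be admissible, and let $b$ satisfy $b\cdot u(Q)=0$ and $\rho_Q(Q-2b)=3/4$. Then $Q^+=Q+[0,b]$ and $Q^-=Q\cap(Q-b)$ are admissible, and
\[
\textup{(i)}\ \ 2b\in Q,\qquad
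\textup{(ii)}\ \ S(Q^+)\ge S(Q)+\tfrac1{36},\qquad
\textup{(iii)}\ \ S(Q^-)\ge S(Q)-2.2 .
\]
\end{lemma}

In every round $a_t\cdot u(Q_t)=0$, whether or not the answers are true. This is immediate if $s_t=0$, and otherwise it follows from $u(Q_t)=s_t(x_t,1)$. So the lemma applies in every round, and all the $Q_t$ are admissible.

The second lemma says that large entropy forces large penalties on the ball of Definition~\ref{def:sep}. Define $y_0=z$ and $y_i=z+re_i$ for $1\le i\le d$. Let $\hat y_i=(y_i,1)$ and
\[
Z(Q)=\frac1n\sum_{i=0}^dh_Q(\hat y_i).
\]

\begin{lemma}\label{lem:cap}
Every admissible $Q$ has $Z(Q)>0$ and $S(Q)\le n\big(1+\ln Z(Q)\big)+d\ln(1/r)$.
\end{lemma}

A proposal is \emph{true} if $(v_t,g_t)=\Or(x_t)$. It is a \emph{hit} if it is true and $x_t$ is good. Let $H$ be the number of hits. The third lemma concerns Phase~II.

\begin{lemma}\label{lem:select}
If some hit is never discarded and fewer than $T/2$ votes of Phase~II are wrong, then the output is good.
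\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Write $Z_t=Z(Q_t)$. Steps (a)--(c) hold for every $m$ and every sequence of answers. We will use them again in Section~\ref{sec:Stochproof}.

\paragraph{(a) Bounding the entropy from below:}
Let $R$ be the number of rejections. The cube $Q_1$ is symmetric and has volume one, so $S(Q_1)=0$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:lower}
S(Q_{T+1})\ge\frac{T-R}{36}-2.2R\ge\frac T{36}-3R .
\end{equation}
The two votes of a rejecting round differ, so $R$ is at most the number of wrong votes.

\paragraph{(b) Bounding the change in the penalty:}
Define
\[
\omega_t=\frac1{nZ_t}\sum_{i=0}^d(b_t\cdot\hat y_i)_+ .
\]
Since $0$ and $2b_t$ lie in $Q_t$, we have $2(b_t\cdot y)_+\le h_{Q_t}(y)$ for all $y\in\R^n$. Hence $0\le\omega_t\le1/2$. On acceptance $Q_{t+1}=Q_t+[0,b_t]$. On rejection $Q_{t+1}+[0,b_t]\subseteq Q_t$, by convexity. Support functions are additive and $h_{[0,b]}(y)=(b\cdot y)_+$, so
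\begin{equation}\label{eq:Z}
Z_{t+1}\le\begin{cases}(1+\omega_t)Z_t&\text{on acceptance,}\\(1-\omega_t)Z_t&\text{on rejection.}\end{cases}
\end{equation}
In a free round $a_t\cdot(y,1)\le0$ for all $y\in\X$, so $\omega_t=0$. If the proposal is true and $x_t$ is not good, then $\omega_t=0$ by Definition~\ref{def:sep}. Therefore
\begin{equation}\label{eq:omega}
\omega_t>0\quad\Longrightarrow\quad\text{round $t$ has a proposal, which is either false or a hit.}
\end{equation}

\paragraph{(c) Comparing the two:}
Since $\|y_i\|\le1$, we have $h_{Q_1}(\hat y_i)=\frac12\|\hat y_i\|_1\le\frac12(\sqrt d+1)$, and so $Z_1\le d$. Also $r\le1$. Lemma~\ref{lem:cap} and Eq.~\eqref{eq:lower} now give
\begin{equation}\label{eq:master}
\frac T{36}-3R\le n\Big(1+\ln\frac dr+\ln\frac{Z_{T+1}}{Z_1}\Big).
\end{equation}

\paragraph{Final Bound:}
At most $k$ votes are wrong. Thus $R\le k$, and Eqs.~\eqref{eq:Z} and \eqref{eq:omega} give $Z_{T+1}/Z_1\le(3/2)^{k+H}$. Suppose that $H\le k$. Using $n\ge2$ and $2\ln(3/2)<1$ in Eq.~\eqref{eq:master}, we get
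\[
\frac T{36}\le n\Big(\ln\frac{ed}r+2.5k\Big),
\]
which contradicts the assumption on $T$. Hence $H>k$. Discarding a hit takes at least one wrong vote, so some hit is never discarded. Since $k<T/2$, Lemma~\ref{lem:select} shows that the output is good.
\end{proof}

\section{Stochastic Setting}\label{sec:stoch}\label{sec:Stochproof}

We now let a constant fraction of the answers be outliers. Theorem~\ref{thm:adv} charges order $d$ rounds for each wrong vote. To apply it directly we would need votes of size about $\log d$. We show that votes of constant size suffice, because of the erosion that follows a rejection.

\textbf{Setup:}
Let $\mathcal F_i$ be the history through the $i$th query and its answer. Each query has an $\mathcal F_i$-measurable fault indicator $\xi_i\in\{0,1\}$ with
\begin{equation}\label{eq:fault}
\Pr(\xi_i=1\mid\mathcal F_{i-1})\le p<\tfrac12 .
\end{equation}
If $\xi_i=1$, the adversary chooses the answer. It may also falsify at most $k$ answers with $\xi_i=0$, which we call \emph{lies}. We refer to this as the \emph{$(p,k)$-model}. It includes independent faults of probability $p$. The adversary may know the oracle, the algorithm, the past and the current $\xi_i$. Condition~\eqref{eq:fault} only prevents it from foreseeing later faults.

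\begin{theorem}\label{thm:stoch}
Assume that the oracle is $(v_\star,r)$-separating and that answers follow the $(p,k)$-model. Let $\delta\in(0,1)$,
\[
m=\Big\lceil\frac{16}{(1-2p)^2}\Big\rceil,\qquad T\ge300(d+1)\Big(k+\ln\frac{3d}{r\delta}\Big).
\]
Then Algorithm~\ref{alg} makes at most $4mT$ queries and outputs a good point with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Call a vote \emph{spoiled} if at least half of its queries are faulty. A vote that is not spoiled and contains no lie is not wrong. By the Azuma--Hoeffding inequality, the probability that a vote is spoiled, given the history before it, is at most
\[
e^{-m(1-2p)^2/2}\le e^{-8}\le p_0:=1/2000 .
\]
Put $\Lambda=\ln(3/\delta)>1$.

\paragraph{(a) Three likely events:}
Suppose that each vote is assigned a nonnegative factor whose mean, given the history before the vote, is at most one. There are at most $4T$ votes, and the product of their factors has mean at most one. By Markov's inequality, the product is at most $e^\Lambda$ with probability at least $1-\delta/3$. We use three such assignments. Below, $\chi$ is the indicator that the vote is spoiled, and votes that are not mentioned get the factor $1$.

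First, give every vote the factor $\exp(\chi-(e-1)p_0)$. Its conditional mean is at most $(1+(e-1)p_0)e^{-(e-1)p_0}\le1$. The number $U$ of spoiled votes then satisfies
\begin{equation}\label{eq:E1}
U\le4T(e-1)p_0+\Lambda\le T/280+\Lambda .
\end{equation}

Second, give the audit of round $t$ the factor $1+\sigma_t\omega_t$, where $\sigma_t=2\chi-1$. In free rounds set $\sigma_t=0$. The number $\omega_t$ depends only on $Q_t$ and the proposal, so it is fixed before the audit begins. The conditional mean of $\sigma_t$ is negative. Hence
\begin{equation}\label{eq:E2}
\prod_{t=1}^T(1+\sigma_t\omega_t)\le e^\Lambda .
\end{equation}

Third, give the factor $e^{2\chi-1}$ to each vote of Phase~II whose candidate is a hit. Whether the candidate is a hit is determined before the vote, and the conditional mean is at most $1/e+ep_0\le1$. If there are $N'$ such votes and $U'$ of them are spoiled, then
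\begin{equation}\label{eq:E3}
2U'-N'\le\Lambda .
\end{equation}
With probability at least $1-\delta$, Eqs.~\eqref{eq:E1}--\eqref{eq:E3} all hold. We assume this from now on.

\paragraph{(b) Bounding the penalty:}
Call a round \emph{exceptional} if its proposal is a hit or its audit contains a lie. There are at most $H+k$ such rounds. We claim that every other round satisfies
\[
Z_{t+1}\le(1+\sigma_t\omega_t)Z_t .
\]
If $\omega_t=0$ or $\sigma_t=1$, this follows from Eq.~\eqref{eq:Z}. Otherwise the proposal is false, by Eq.~\eqref{eq:omega}, and the audit is unspoiled and free of lies. The audit then returns $\Or(x_t)$, the round rejects, and Eq.~\eqref{eq:Z} again gives the claim.

In an exceptional round, $\omega_t\le1/2$ implies $1+\omega_t\le3(1-\omega_t)\le3(1+\sigma_t\omega_t)$. With Eq.~\eqref{eq:E2} we obtain
\begin{equation}\label{eq:Zstoch}
\ln\frac{Z_{T+1}}{Z_1}\le(H+k)\ln3+\Lambda .
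\end{equation}

\paragraph{(c) Counting the hits:}
At most $U+k$ votes are wrong, so $R\le U+k$. Insert Eqs.~\eqref{eq:E1} and \eqref{eq:Zstoch} into Eq.~\eqref{eq:master}. Since $\frac1{36}-\frac3{280}\ge\frac1{60}$,
\[
\frac T{60}\le3k+3\Lambda+n\Big(1+\ln\frac dr+(H+k)\ln3+\Lambda\Big).
\]
Suppose that $H\le2k+\Lambda$. Using $n\ge2$, $\Lambda>1$ and $\ln3<1.1$, we get
\[
\frac T{60}\le n\Big(\ln\frac dr+4.8k+4.6\Lambda\Big)<5n\Big(k+\ln\frac{3d}{r\delta}\Big).
\]
This contradicts the assumption on $T$. Hence $H>2k+\Lambda$.

\paragraph{Final Bound:}
Suppose that every hit is discarded. A discarded candidate has exactly one more mismatch than matches. So $(N'+H)/2$ of the $N'$ votes on hits are mismatches. Each of these votes is wrong, which gives $(N'+H)/2\le U'+k$. Then $2U'-N'\ge H-2k>\Lambda$, contradicting Eq.~\eqref{eq:E3}. Thus some hit is never discarded.

Finally, $T\ge600(k+\Lambda)$, so the number of wrong votes is at most $T/280+\Lambda+k<T/2$. By Lemma~\ref{lem:select}, the output is good.
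\end{proof}

\section{Applications and Optimality}\label{sec:app}

Several problems admit a separating oracle. In each case below, the correct answer is a fixed function of the query. The reductions are in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $\varepsilon,\delta\in(0,1/2)$. In the $(p,k)$-model, each of the following tasks can be solved with probability at least $1-\delta$ using
\[
O\Big(\frac d{(1-2p)^2}\Big(k+\log\frac d{\varepsilon\delta}\Big)\Big)
\]
queries. For $p=0$, each can be solved with certainty using $O(d(k+\log(d/\varepsilon)))$ queries.
\begin{enumerate}
\item \emph{Convex minimization.} Given values and subgradients of a continuous convex $f$ on a convex body, find $x$ with $f(x)-\min f\le\varepsilon(\max f-\min f)$.
\item \emph{Learning halfspaces.} Let $\mathcal E\subseteq B$ be a set of signed examples such that some $w^\star\in B$ has $w^\star\cdot\zeta\ge\varepsilon$ for all $\zeta\in\mathcal E$. Given $w$, a teacher returns some $\zeta\in\mathcal E$ with $w\cdot\zeta\le0$, or reports that none exists. Find a $w$ with no such counterexample.
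\item \emph{Fixed points.} Given evaluations of a nonexpansive $A:B\to B$, find $x$ with $\|x-A(x)\|\le\varepsilon$.
\item \emph{Variational inequalities.} Given evaluations of a monotone $1$-Lipschitz $F:B\to B$, find $x\in B$ with $\max_{y\in B}F(x)\cdot(x-y)\le\varepsilon$.
\end{enumerate}
\end{corollary}

For convex minimization all three terms are necessary. Let $\mathcal C_d$ be the class of convex functions on $[-1,1]^d$ that are $1$-Lipschitz in the $\ell_\infty$ norm, each equipped with a choice of subgradients. These functions have range at most $2$. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $d\ge8$, $\varepsilon<1/d$, $\delta\le1/4$ and $p\in[0,1/2)$. Suppose that a possibly randomized algorithm makes at most $N$ queries and, for every $f\in\mathcal C_d$ and every adversary in the $(p,k)$-model, finds $x$ with $f(x)-\min f\le\varepsilon$ with probability at least $1-\delta$. Then
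\[
N\ge c\,d\Big(\ln\frac1\varepsilon+k+\frac{\ln(1/\delta)}{\ln(1/p)}\Big)
\]
for an absolute constant $c>0$. The last term is read as zero when $p=0$.
\end{theorem}

For $\varepsilon<1/d$ we have $\log(d/\varepsilon)\le2\log(1/\varepsilon)$. So Corollary~\ref{cor} and Theorem~\ref{thm:lower} agree up to a factor that depends only on $p$.

\section{Conclusion and Future Work}\label{sec:concl}

We have determined the query complexity of high-accuracy convex minimization with outliers. Each adversarial lie costs $\Theta(d)$ queries, and at constant confidence a constant rate of random outliers costs a constant factor.

The main remaining question is computational. The bodies $Q_t$ are polytopes whose descriptions may grow exponentially, and we do not know whether the same query bounds can be attained in polynomial time. It would also be of interest to find the sharp dependence on $1-2p$, and to handle an adversary that knows the faulty times in advance.

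\begin{thebibliography}{99}\small
\bibitem[Anagnostides et~al.(2025)]{anagnostides} I.~Anagnostides, G.~Farina, T.~Sandholm and B.~H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint, 2025.
\bibitem[Boyer and Moore(1991)]{boyer} R.~S. Boyer and J~S. Moore. MJRTY: a fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}, 1991.
\bibitem[Braun et~al.(2017)]{bgp} G.~Braun, C.~Guzm\'an and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem[Bubeck and Eldan(2015)]{bubeck} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.
\bibitem[Burnashev and Zigangirov(1974)]{burnashev} M.~V. Burnashev and K.~Sh. Zigangirov. An interval estimation problem for controlled observations. \emph{Problems of Information Transmission}, 1974.
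\bibitem[Dadush et~al.(2020)]{dadush} D.~Dadush, L.~V\'egh and G.~Zambelli. Rescaling algorithms for conic feasibility. \emph{Math. Oper. Res.}, 2020.
\bibitem[De et~al.(2021)]{de} A.~De, S.~Khanna, H.~Li and M.~NikpeySalekde. Approximate optimization of convex functions with outlier noise. \emph{NeurIPS}, 2021.
\bibitem[Dereniowski et~al.(2019)]{dtuw} D.~Dereniowski, S.~Tiegel, P.~Uzna\'nski and D.~Wolleb-Graf. A framework for searching in graphs in the presence of errors. \emph{SOSA}, 2019.
\bibitem[Emamjomeh-Zadeh et~al.(2016)]{eks} E.~Emamjomeh-Zadeh, D.~Kempe and V.~Singhal. Deterministic and probabilistic binary search in graphs. \emph{STOC}, 2016.
\bibitem[Feige et~al.(1994)]{feige} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.
\bibitem[Gr\"unbaum(1960)]{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 1960.
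\bibitem[Horstein(1963)]{horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 1963.
\bibitem[Jiang et~al.(2026)]{jiang} W.~Jiang, H.~Bai and Z.~Li. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555, 2026.
\bibitem[Korpelevich(1976)]{korpelevich} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 1976.
\bibitem[Levin(1965)]{levin} A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 1965.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem[Maass and Tur\'an(1994)]{maass} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, 1994.
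\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Newman(1965)]{newman} D.~J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 1965.
\bibitem[Paes~Leme et~al.(2022)]{pps} R.~Paes~Leme, C.~Podimata and J.~Schneider. Corruption-robust contextual search through density updates. \emph{COLT}, 2022.
\bibitem[Rivest et~al.(1980)]{rivest} R.~Rivest, A.~Meyer, D.~Kleitman, K.~Winklmann and J.~Spencer. Coping with errors in binary search procedures. \emph{J. Comput. Syst. Sci.}, 1980.
\bibitem[van Erven et~al.(2021)]{vanerven} T.~van Erven, S.~Sachs, W.~Koolen and W.~Kot{\l}owski. Robust online convex optimization in the presence of outliers. \emph{COLT}, 2021.
\bibitem[Waeber et~al.(2013)]{waeber} R.~Waeber, P.~Frazier and S.~Henderson. Bisection search with noisy responses. \emph{SIAM J. Control Optim.}, 2013.
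\bibitem[Zhang and Cutkosky(2025)]{zhang} J.~Zhang and A.~Cutkosky. Unconstrained robust online convex optimization. \emph{ICML}, 2025.
\end{thebibliography}

\appendix

\section{Proofs of the Lemmas of Section~\ref{sec:adv}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Write $\rho=\rho_Q$ and $u=u(Q)$. Note that $b\ne0$, since $\rho(Q)=1$.

\paragraph{(a) Part (i) and admissibility:}
Suppose that $0\notin Q-2b$. Then some closed halfspace contains $0$ and is disjoint from $Q-2b$. Its mass is at most $1/4<1/e$, contradicting Theorem~\ref{thm:grunbaum}. Hence $2b\in Q$.

Since $0$ is interior to $Q$, so is the midpoint $b$ of $[0,2b]$. Thus $0$ is interior to both $Q$ and $Q-b$, and $Q^-$ is admissible. The set $Q^+$ is compact and convex and contains $Q$, so it is admissible as well.

\paragraph{(b) Part (ii):}
By Eq.~\eqref{eq:gibbs}, it suffices to find a bounded mean-zero density $\varphi$ on $Q^+$ with $\Ent(\varphi)\ge\Ent(\rho)+1/36$. We spread out the mass of $\rho$ along each line parallel to $b$, keeping its mean on that line fixed.

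Write $q=y+\tau b$ with $y\perp b$ and $\tau\in\R$. For $y$ in the projection of $Q$ onto $b^\perp$, the line through $y$ meets $Q$ in a chord $\tau\in[\tau_0,\tau_0+\ell]$, where $\tau_0$ and $\ell$ depend on $y$. Chords with $\ell=0$ carry no mass and are ignored. Because $b\cdot u=0$, the density $\rho$ has a constant value $\kappa=\kappa(y)$ on each chord. The fraction of the chord on which $q+2b\notin Q$ is $\min\{1,2/\ell\}$, and this fraction has mean $1/4$ under $\rho$. Therefore
\begin{equation}\label{eq:theta}
\theta:=\min\{\tfrac12,\tfrac1\ell\}\qquad\text{satisfies}\qquad\E_\rho\theta=\tfrac18 .
\end{equation}
Let $\beta=3\theta/(1+\theta)\in(0,1]$. The function $\psi(s)=1+\beta(1-2s)$ is a probability density on $[0,1]$, with
\[
\int_0^1s\,\psi(s)\,ds=\frac12-\frac\beta6=\frac1{2(1+\theta)},\qquad
\int_0^1\psi^2=1+\frac{\beta^2}3=\frac{1+2\theta+4\theta^2}{(1+\theta)^2}.
\]
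Define
\[
\varphi(y+\tau b)=\frac\kappa{1+\theta}\,\psi\Big(\frac{\tau-\tau_0}{(1+\theta)\ell}\Big)\qquad\text{for }\tau_0\le\tau\le\tau_0+(1+\theta)\ell,
\]
and $\varphi=0$ elsewhere. This function is bounded. It is supported in $Q^+$ because $\theta\ell\le1$. On each line, both $\varphi$ and $\rho$ have integral $\kappa\ell$ in $\tau$, and both have mean position $\tau_0+\ell/2$. So $\varphi$ is a probability density with mean zero.

On each line,
\[
-\int\varphi\ln\varphi\,d\tau+\int\rho\ln\rho\,d\tau=\kappa\ell\,\Big(\ln(1+\theta)-\int_0^1\psi\ln\psi\Big).
\]
Jensen's inequality gives $\int\psi\ln\psi\le\ln\int\psi^2$. Using $\ln s\ge1-1/s$, the bracket is at least
\[
\ln\frac{(1+\theta)^3}{1+2\theta+4\theta^2}\ \ge\ \frac{\theta(1-\theta+\theta^2)}{(1+\theta)^3}\ \ge\ \theta\cdot\frac{3/4}{27/8}\ =\ \frac{2\theta}9 .
\]
Integrating over the lines and using Eq.~\eqref{eq:theta}, we get $\Ent(\varphi)-\Ent(\rho)\ge\frac29\E_\rho\theta=\frac1{36}$.

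\paragraph{(c) Part (iii):}
By convexity $Q\cap(Q-2b)\subseteq Q^-$, so $\rho(Q^-)\ge3/4$. Fix $u'\in\R^n$ and let $P=\{q:q\cdot(u'-u)\ge0\}$. Then $\rho(P)\ge1/e$ by Theorem~\ref{thm:grunbaum}. Hence
\[
\int_{Q^-}e^{q\cdot u'}dq\ \ge\ \int_{Q^-\cap P}e^{q\cdot u}dq\ =\ e^{S(Q)}\rho(Q^-\cap P)\ \ge\ e^{S(Q)}\Big(\frac1e-\frac14\Big)\ \ge\ e^{S(Q)-2.2}.
\]
Minimizing over $u'$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cap}}
\begin{proof}
Let $h_i=h_Q(\hat y_i)$. These numbers are positive because $0$ is interior to $Q$. The linear map $q\mapsto(q\cdot\hat y_0,\dots,q\cdot\hat y_d)$ has determinant $\pm r^d$, and it sends $Q$ into $\prod_i(-\infty,h_i]$. Taking $u=\sum_i\hat y_i/h_i$ in Eq.~\eqref{eq:S} and changing variables gives
\[
e^{S(Q)}\le r^{-d}\prod_{i=0}^d\int_{-\infty}^{h_i}e^{s/h_i}\,ds=r^{-d}\prod_{i=0}^d(e\,h_i)\le r^{-d}\big(e\,Z(Q)\big)^n .
\]
The last step is the inequality between the arithmetic and geometric means.
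\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}
\begin{proof}
Since some hit is never discarded, the list is not exhausted and all $2T$ votes take place. The last candidate comes no later in the list than this hit, so its recorded score is at most $v_\star$. It remains to show that the last candidate is a true proposal.

Suppose that it is false. Consider any candidate, and let $W$ be the number of wrong votes that it receives.
\begin{itemize}
\item If the candidate is false, then each match is a wrong vote. The mismatches outnumber the matches by at most one, so it receives at most $2W+1$ votes.
\item If the candidate is true, then it is not the last one, so it is discarded. Each mismatch is a wrong vote and the mismatches outnumber the matches, so it receives at most $2W$ votes.
\end{itemize}
There are at most $T$ candidates. Summing over them shows that the $2T$ votes include at least $T/2$ wrong ones, contrary to the assumption.
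\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
For each task we give a separating oracle with $\log(1/r)=O(\log(d/\varepsilon))$ whose good points solve the task. Theorems~\ref{thm:adv} and~\ref{thm:stoch} then apply. The first task is covered by Eq.~\eqref{eq:convex}. For the others we take $\X=B$ and use the ball $(1-r)x^\star+rB\subseteq B$, where $x^\star$ is a solution. Every point $y$ of this ball has $\|y-x^\star\|\le2r$.

\paragraph{(a) Learning halfspaces:}
Let $x^\star=w^\star$. Set $\Or(w)=(0,0)$ if there is no counterexample, and $\Or(w)=(1,-\zeta)$ if the teacher returns $\zeta$. Take $v_\star=0$ and $r=\varepsilon/3$. If $v(w)=1$, then
\[
g(w)\cdot(y-w)=\zeta\cdot w-\zeta\cdot y\le-(\varepsilon-2r)<0 .
\]

\paragraph{(b) Fixed points:}
A fixed point $x^\star$ exists by Brouwer's theorem. Let $g(x)=x-A(x)$, $v(x)=\|g(x)\|$, $v_\star=\varepsilon$ and $r=\varepsilon/4$. Expanding $\|A(x)-x^\star\|^2\le\|x-x^\star\|^2$ gives $g(x)\cdot(x-x^\star)\ge v(x)^2/2$. If $v(x)>\varepsilon$, then
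\[
g(x)\cdot(y-x)\le2r\,v(x)-v(x)^2/2<0 .
\]

\paragraph{(c) Variational inequalities:}
We cut at the extragradient point of \citet{korpelevich}, as \citet{anagnostides} do in the ellipsoid method. Let
\[
x'=\Pi_B\big(x-\tfrac12F(x)\big),\qquad v(x)=\|x-x'\|,\qquad g(x)=F(x'),
\]
and take $v_\star=\varepsilon/5$ and $r=v_\star^2/2$. The optimality condition of the projection reads
\begin{equation}\label{eq:proj}
F(x)\cdot(x'-y)\le2(x-x')\cdot(x'-y)\qquad\text{for all }y\in B .
\end{equation}
Since $\|F(x)\|\le1$, it follows that $F(x)\cdot(x-y)\le5v(x)$ for all $y\in B$. So good points solve the task.

Taking $y=x$ in Eq.~\eqref{eq:proj} gives $F(x)\cdot(x-x')\ge2v(x)^2$. As $F$ is $1$-Lipschitz, $F(x')\cdot(x-x')\ge v(x)^2$. An exact solution $x^\star$ exists by Brouwer's theorem, and monotonicity gives $F(x')\cdot(x'-x^\star)\ge0$. Hence, if $v(x)>v_\star$ and $\|y-x^\star\|\le2r$,
\[
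g(x)\cdot(y-x)\le2r-v(x)^2<0 .
\]

To answer one query to this oracle we hold two votes on $F$, first at $x$ and then at the resulting $x'$. Each has the size $m$ given in Theorem~\ref{thm:stoch}. Declare the query faulty if either vote is spoiled, which has conditional probability at most $2p_0=1/1000$. A query that is not faulty is answered correctly unless it contains a lie. The simulated oracle therefore follows the $(1/1000,k)$-model, or the $(0,k)$-model if $p=0$. Each of its queries costs $2m$ evaluations of $F$, and the stated bounds follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
\citet{bgp} show that there are functions in $\mathcal C_d$, with an exact first-order oracle, on which every randomized algorithm with error probability at most $1/4$ needs $\Omega(d\log(1/\varepsilon))$ queries to find an $\varepsilon$-minimizer. This gives the first term. For the other two, let
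\[
k'=\Big\lfloor\frac{\ln(1/(2\delta))}{\ln(1/p)}\Big\rfloor,\qquad K=k+k',
\]
with $k'=0$ if $p=0$. Then $p^{k'}\ge2\delta$, where $0^0=1$. We prove that $N>d(K+1)/4$. This suffices, because $\ln(1/(2\delta))\ge\frac12\ln(1/\delta)$ and the maximum of two lower bounds is at least their average. Suppose instead that $N\le d(K+1)/4$.

\paragraph{(a) The instances:}
For $1\le i\le d$ let $\ell_i(x)=\frac12\big(x_i-\frac1d\sum_lx_l\big)$. Define
\[
f_0=\max_i\ell_i,\qquad f_j=\max_{i\ne j}\ell_i\quad(1\le j\le d).
\]
These functions belong to $\mathcal C_d$. For each of them, the oracle returns the value and gradient of the maximizing piece of smallest index. Let $i(x)$ be this index for $f_0$. The oracles of $f_j$ and $f_0$ agree at $x$ whenever $i(x)\ne j$.

At the point with $x_j=1$ and all other coordinates $-1$, we have $f_j=-1/d$. Since $\varepsilon<1/d$, every $\varepsilon$-minimizer $x$ of $f_j$ has $f_j(x)<0$. As $\sum_i\ell_i=0$, a given $x$ has $f_j(x)<0$ for at most one $j\ge1$.

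\paragraph{(b) Choosing the objective:}
Run the algorithm on the exact oracle of $f_0$. Let $\hat x$ be its output and let $N_j$ be the number of its queries with $i(x)=j$. Let $E_j$ be the event that $N_j\le K$ and $f_j(\hat x)\ge0$. At most $N/(K+1)\le d/4$ indices have $N_j>K$. So for every random seed, $E_j$ holds for at least $3d/4-1\ge5d/8$ indices. We can therefore fix a $j$ with $\Pr(E_j)\ge5/8$.

\paragraph{(c) The adversary:}
Let the objective be $f_j$, and let faults be independent with probability $p$. The adversary answers as $f_0$ would whenever it can. Queries with $i(x)\ne j$ need no change. On the first $k$ queries with $i(x)=j$ it uses its lies, and on later ones it relies on faults.

We may draw the fault indicators of these later queries in advance, independently of the seed. With probability $p^{k'}$ the first $k'$ of them are faults. If this happens and $E_j$ holds, the run coincides with the run on $f_0$, and its output is not an $\varepsilon$-minimizer of $f_j$. The failure probability is thus at least $\frac58p^{k'}>\delta$, a contradiction.
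\end{proof}

\end{document}
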